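# Solving Many Related Finite Sums using Chained Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction minimizes a sum of $n$ smooth functions in a few passes over the data, but those passes are repeated whenever the data change. We determine how much of this work is necessary when the condition number satisfies $\kappa\le n$. Keeping the solution within the worst-case influence of one example costs $\Theta(\sqrt{n\kappa})$ gradient evaluations per arbitrary update, and $\tilde\Theta(\kappa)$ per i.i.d. update. More generally, we bound the cost of solving a family of related problems by its packing numbers. Up to a squared logarithm and a constant factor in the accuracy, this bound is optimal for every finite family of linear perturbations. The upper bounds come from passing one SVRG snapshot along a tree of problems, and the lower bounds hold for all randomized algorithms. As a consequence, continual finite-sum minimization has complexity $\Theta(\sqrt{n/\epsilon})$ for $n^{-3}\le\epsilon\lesssim 1/n$, which improves both the known upper bound and the known lower bound.

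## 1 Introduction

Training a model usually means solving

$$\min_{w\in\mathcal W}P(w),\qquad P(w)=\frac1n\sum_{i=1}^n\psi_i(w),\tag{1}$$

where $\mathcal W\subseteq\mathbb R^d$ is closed and convex. We assume that each $\psi_i$ is convex on $\mathbb R^d$ with an $L$-Lipschitz gradient, that $P$ is $\gamma$-strongly convex on $\mathcal W$, and that $\kappa=L/\gamma\le n$. Regularized logistic regression is a typical example. The SVRG method of Johnson and Zhang [2013], extended to constraints by Xiao and Zhang [2014], reaches accuracy $\epsilon$ with $O(n\log(1/\epsilon))$ evaluations of component gradients $\nabla\psi_i$.

Problem (1) is seldom solved only once. Examples arrive, expire or must be deleted, and model selection needs many versions of one objective. We therefore consider a family of problems $P_v$ of the form (1), with minimizers $w_v^*$ and errors $\Delta_v(w)=P_v(w)-P_v(w_v^*)$. The goal is to output $w_v\in\mathcal W$ with

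$$\mathbb E\,\Delta_v(w_v)\le\epsilon\quad\text{for every }v.\tag{2}$$

An algorithm may evaluate the gradient of any component seen so far, and its cost is the number of evaluations. To leave out the first training run, we give it the minimizer $w_0$ of one problem $P_0$, together with $\nabla P_0(w_0)$. A point with expected error $\epsilon/4$ would serve equally well in our upper bounds.

The basic example is a *stream* $P_0,\dots,P_T$, in which each update overwrites one of the $n$ components and all components satisfy $\|\nabla\psi\|\le G$ on $\mathcal W$. Insertions and deletions are covered by placing the zero function in empty slots. One update moves the minimizer by at most $2G/(\gamma n)$, so it is convenient to write

$$\epsilon=k^2\,\frac{G^2}{\gamma n^2}.\tag{3}$$

Thus $k$ is the permitted error, measured in units of the influence of one example.

The standard approach is to rerun an optimizer from the old solution. For $k=1$ this costs a pass over the data per update, whether one uses SVRG or the gradient descent of Neel et al. [2021]. Newton corrections, as in Sekhari et al. [2021], avoid the pass but require Hessians and additional smoothness.

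The closest work is Mavrothalassitis et al. [2024], who minimize all $n$ prefix averages of a sequence, with $L,\gamma,G$ treated as constants. Their method costs $\tilde O(n/\epsilon^{1/3}+1/\sqrt\epsilon)$ in total. They also exclude $O(n/\epsilon^\alpha)$ with $\alpha<1/4$ for a restricted class of methods. Lower bounds for a single problem, such as those of Woodworth and Srebro [2016], do not say how much work related problems can share.

This paper has three main results.

- **Streams.** Arbitrary updates cost $\Theta(\sqrt{n\kappa}/k)$ each on average, for $\sqrt{\kappa/n}\le k\le\sqrt n/64$ and $\kappa\ge8$. There are no logarithmic factors, and the method stores $O(1)$ vectors.
- **Random streams.** For i.i.d. data and $\sqrt{\kappa/n}\le k\lesssim1$, the cost is $\kappa/k^2$ per update, up to a factor $\log^2n$.
- **General families.** The cost is governed by the packing numbers of the family. The corresponding lower bound holds for each finite set of linear perturbations, whatever its geometry.

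## 2 Chained Variance Reduced Gradient

SVRG keeps a snapshot $\tilde w$ with its full gradient $\tilde\mu$, and moves along $\nabla\psi_i(w)-\nabla\psi_i(\tilde w)+\tilde\mu$. Halving the error takes only $O(\kappa)$ such steps. The expensive part is computing $\tilde\mu$.

We therefore arrange the problems in a tree rooted at $P_0$ and let each problem inherit its parent's snapshot. The inherited gradient is corrected once for the change of objective and once for the change of point. Each correction adds noise, which accumulates until a full pass removes it. The shape of the tree controls this accumulation.

The first correction needs a notion of distance. A *metric family* comes with a known pseudometric $\rho$ such that, for all $u,v$ and $w\in\mathcal W$, two evaluations suffice to draw an unbiased estimate of $\nabla P_v(w)-\nabla P_u(w)$ of norm at most $\rho(u,v)$. There are two main examples.

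- If two problems in a stream differ in $h$ slots, sampling one of these slots gives $\rho=2Gh/n$.
- For known linear perturbations $P_\theta(w)=P(w)-\theta^\top w$, we have $\rho=\|\theta-\theta'\|$.

> **Procedure Chained SVRG** (one stage, for $P_v=\frac1n\sum_i\psi_i$ with parent $u$)
>
> **Parameters** stage length $m=m_v$, weights $a_t=t-1+32\kappa$, rates $\eta_t=2/(\gamma a_{t+1})$
>
> **Initialize** $z_0=\tilde w=w_u$ and $\tilde\mu=\mu_u+\hat D$, where $\hat D$ is either $\nabla P_v(\tilde w)-\nabla P_u(\tilde w)$ or the average of $m$ independent estimates of it
>
> **Iterate:** for $t=1,\dots,m$, draw $i_t$ uniformly and set
>
> $\qquad z_t=\mathrm{Proj}_{\mathcal W}\big(z_{t-1}-\eta_t(\nabla\psi_{i_t}(z_{t-1})-\nabla\psi_{i_t}(\tilde w)+\tilde\mu)\big)$
>
> **Output** $w_v=\sum_{t=1}^m a_tz_t\big/\sum_{t=1}^m a_t$
>
> **option I:** $\mu_v=\tilde\mu+\frac1m\sum_{t=1}^m(\nabla\psi_{j_t}(w_v)-\nabla\psi_{j_t}(\tilde w))$, with fresh uniform $j_t$
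>
> **option II:** $\mu_v=\nabla P_v(w_v)$

Figure 1: Chained SVRG. With sampled $\hat D$, a stage costs at most $6m$, plus $n$ under option II.

The ingredients have precedents. Option I is the recursive estimator of Nguyen et al. [2017] and Fang et al. [2018], and inexact snapshots appear in Frostig et al. [2015]. Nested and binary-tree estimators were used for a single problem by Zhou et al. [2018] and Asi et al. [2021]. Sharing samples across scales is the idea of multilevel Monte Carlo [Heinrich, 2001], and our general tree follows the chaining of Dudley [1967]. What is new is the resulting complexity of families of problems and the proof that it is optimal.

## 3 Analysis

We first state the three upper bounds. Implied constants in Sections 3 and 4 are absolute.

**Theorem 1.** *Let $P_0,\dots,P_T$ be a metric family with $\rho(t-1,t)\le\delta$. Then (2) can be achieved online, storing $O(1)$ vectors, at cost $O(T\delta\sqrt{n\kappa/(\gamma\epsilon)})$. This holds even if each problem is chosen after seeing the earlier outputs. In particular, a stream costs $O(T\sqrt{n\kappa}/k)$.*

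In an *i.i.d. stream*, the functions $\psi_1,\psi_2,\dots$ are independent, identically distributed and $\gamma$-strongly convex, and $P_t$ is the average of $\psi_{t+1},\dots,\psi_{t+n}$. The expectation in (2) then includes the data.

**Theorem 2.** *For an i.i.d. stream and $\sqrt{\kappa/n}\le k\le1$, (2) can be achieved online, storing $O(\log 2n)$ vectors, at cost $O(T\kappa k^{-2}\log^22n)$.*

For a finite metric family, let $M(\delta)$ be the largest number of problems that are more than $\delta$ away from each other and from $P_0$. Define

$$\mathcal E(\epsilon)=\sup_{\delta\ge\sqrt{\gamma\epsilon}}\;M(\delta)\,\min\Big\{n,\ \frac{\kappa\delta^2}{\gamma\epsilon}\Big\}.\tag{4}$$

**Theorem 3.** *Suppose a finite metric family has diameter at most $2^J\sqrt{\gamma\epsilon}$, where $J\ge1$ is an integer. Then all its problems can be solved to expected error $4\epsilon$ at cost $O(J^2\mathcal E(\epsilon))$. This can be done online, for any fixed order of arrival.*

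The proofs use two lemmas. The first treats a single stage, and we drop the subscript $v$.

**Lemma 1.** *Fix $\tilde w\in\mathcal W$ and $\tilde\mu=\nabla P(\tilde w)+e$. If $m\ge32\kappa$, the output $\bar w$ of the stage satisfies*

$$\mathbb E\Delta(\bar w)\le\frac{256\kappa}{m}\Delta(\tilde w)+\frac{4\|e\|^2}{\gamma}.$$

*Proof.* As in Johnson and Zhang [2013], convexity and smoothness give

$$\|\nabla\psi_i(w)-\nabla\psi_i(w^*)\|^2\le2L\,[\psi_i(w)-\psi_i(w^*)-\nabla\psi_i(w^*)^\top(w-w^*)].$$

For $w\in\mathcal W$ we have $\nabla P(w^*)^\top(w-w^*)\ge0$, so the right side averages to at most $2L\Delta(w)$. Hence

$$\mathbb E_i\|\nabla\psi_i(w)-\nabla\psi_i(\tilde w)\|^2\le4L[\Delta(w)+\Delta(\tilde w)].\tag{5}$$

Write the direction at step $t$ as $g_t=\nabla P(z_{t-1})+e+\xi_t$. Given the past, $\xi_t$ has mean zero, and its second moment is bounded by (5) with $w=z_{t-1}$. With $D_t=\|z_t-w^*\|^2$,

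$$\begin{aligned}
\Delta(z_t)&\le\nabla P(z_{t-1})^\top(z_t-w^*)+\tfrac L2\|z_t-z_{t-1}\|^2-\tfrac\gamma2D_{t-1}\\
&\le\frac{D_{t-1}-D_t}{2\eta_t}-\tfrac\gamma2D_{t-1}-\frac{\|z_t-z_{t-1}\|^2}{4\eta_t}-(\xi_t+e)^\top(z_t-w^*)\\
&\le\frac{D_{t-1}-D_t}{2\eta_t}-\tfrac\gamma2D_{t-1}+\eta_t\|\xi_t\|^2-\xi_t^\top(z_{t-1}-w^*)+\frac{\|e\|^2}\gamma+\tfrac12\Delta(z_t).
\end{aligned}$$

The first line is smoothness and strong convexity. The second follows from $\eta_t\le1/(2L)$ and the projection inequality $2\eta_tg_t^\top(z_t-w^*)\le D_{t-1}-D_t-\|z_t-z_{t-1}\|^2$. The third follows from Young's inequality, applied twice, and $\gamma D_t\le2\Delta(z_t)$.

Multiplying by $a_t$ and taking expectations gives

$$\frac{a_t}2\mathbb E\Delta(z_t)\le\frac\gamma4\mathbb E[a_{t-1}a_tD_{t-1}-a_ta_{t+1}D_t]+8\kappa[\mathbb E\Delta(z_{t-1})+\Delta(\tilde w)]+a_t\frac{\|e\|^2}\gamma.$$

Sum over $t$, and use $8\kappa\le a_t/4$ for $t\ge1$ and $\frac\gamma4a_0a_1D_0\le16\kappa m\Delta(\tilde w)$. With $A=\sum_{t=1}^ma_t\ge m^2/2$, this yields

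$$\frac14\sum_{t=1}^ma_t\,\mathbb E\Delta(z_t)\le32\kappa m\,\Delta(\tilde w)+A\frac{\|e\|^2}\gamma.$$

Jensen's inequality completes the proof. □

In particular, a stage with an exact snapshot gradient and $m=512n$ multiplies the expected error by at most $\kappa/(2n)\le1/2$. Starting from expected error $r\epsilon$, we can therefore reach $\epsilon$, and compute the exact gradient there, at cost

$$O\big(n\log(2+\kappa r/n)\big).\tag{6}$$

We call this a *restart*. The root, the restarted nodes and the nodes that use option II are *anchors*. At an anchor, $\mu_v$ is exact.

Call $r_v\ge1$ *valid* for the edge from $u$ to $v$ if two conditions hold:

1. $\mathbb E\Delta_u(w_u)\le\epsilon$ implies $\mathbb E\Delta_v(w_u)\le r_v\epsilon$.
2. The conditional variance of $\hat D$ is at most $\gamma\epsilon r_v/m_v$.

In a metric family, $P_v-P_u$ is $\rho$-Lipschitz on $\mathcal W$, where $\rho=\rho(u,v)$. Thus $\Delta_v(w)\le\Delta_u(w)+\rho\|w-w_v^*\|\le\Delta_u(w)+\rho^2/\gamma+\Delta_v(w)/2$, that is,

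$$\Delta_v(w)\le2\Delta_u(w)+2\rho^2/\gamma.\tag{7}$$

It follows that any $r_v\ge2+2\rho^2/(\gamma\epsilon)$ is valid.

**Lemma 2.** *Fix a tree and valid numbers $r_v$. For each node $v$ computed by Figure 1 from its parent $u$, define*

$$\pi_v=\frac{\kappa r_v}{m_v}+\begin{cases}0&\text{if $u$ is an anchor,}\\ \pi_u&\text{otherwise.}\end{cases}$$

*If every $\pi_v\le1/300$, then $\mathbb E\Delta_v(w_v)\le\epsilon$ at every node.*

*Proof.* Let $e_v=\mu_v-\nabla P_v(w_v)$. We prove the claim by induction, together with $\mathbb E\|e_v\|^2\le9\gamma\epsilon\pi_v$. Whether or not $u$ is an anchor, we have $\mathbb E\|e_u\|^2\le9\gamma\epsilon(\pi_v-\kappa r_v/m_v)$.

The error $e$ of $\tilde\mu$ is $e_u$ plus a term with conditional mean zero. Therefore

$$\mathbb E\|e\|^2\le\mathbb E\|e_u\|^2+\gamma\epsilon r_v/m_v\le9\gamma\epsilon\pi_v.$$

Lemma 1 now gives $\mathbb E\Delta_v(w_v)\le(256+36)\pi_v\epsilon\le\epsilon$.

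Under option II, $e_v=0$. Option I adds a second term with conditional mean zero. By (5), its second moment is at most $4L(1+r_v)\epsilon/m_v\le8\gamma\epsilon\kappa r_v/m_v$. The two increments total at most $9\gamma\epsilon\kappa r_v/m_v$, as required. □

This argument only needs $P_v$ to be chosen before the samples of its stage are drawn. It therefore permits adaptively chosen problems.

*Proof of Theorem 1.* Let $y=\delta/\sqrt{\gamma\epsilon}$ and $h=\max\{1,\lfloor1/y\rfloor\}$. The tree is the path $0,h,2h,\dots$. The number $r=4\max\{1,y^2\}$ is valid on every edge, and $\sqrt r/h\le4y$.

If $\kappa r\ge n$, restart at every node. By (6), each node costs $O(\sqrt{n\kappa r})$.

Otherwise, let $q=\lceil\sqrt{n/(\kappa r)}\rceil$ and $m=\lceil300\kappa rq\rceil$. Use option II at every $q$-th node and option I elsewhere. Lemma 2 applies, and the average cost of a node is $O(m+n/q)=O(\sqrt{n\kappa r})$.

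There are at most $T/h$ nodes besides the root, so the total is $O(Ty\sqrt{n\kappa})$. Between nodes we output the latest solution. This occurs only when $hy\le1$, and then (7) bounds the expected error by $4\epsilon$. Finally, replace $\epsilon$ by $\epsilon/4$. □

*Proof of Theorem 2.* Let $v=u+h$ with $h\le n$. We bound the drift by the stability argument of Bousquet and Elisseeff [2002].

Replacing a component $\psi_i$ of $P_u$ by an independent copy $\psi'$ moves the minimizer by at most $2G/(\gamma n)$. Exchanging the two copies shows that $\mathbb E[\psi'(w_u^*)-\psi_i(w_u^*)]\le2G^2/(\gamma n)$. (These expectations exist once all components are normalized to vanish at a fixed point of $\mathcal W$.) Since $P_u$ and $P_v$ have the same distribution,

$$\mathbb E\Delta_v(w_u^*)=\mathbb E[P_v(w_u^*)-P_u(w_u^*)]\le\frac{2hG^2}{\gamma n^2}=\frac{2h\epsilon}{k^2}.$$

Moreover,

$$\Delta_v(w_u)\le\Delta_u(w_u)+\frac{2Gh}n\|w_u-w_u^*\|+\Delta_v(w_u^*).$$

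If $\mathbb E\Delta_u(w_u)\le\epsilon$, the right side has expectation at most $(1+2\sqrt2\,h/k+2h/k^2)\epsilon$. Hence $r=6h/k^2$ is valid when $\hat D$ is computed exactly, which costs $2h$.

Let $H$ be the largest power of two not exceeding $nk^2/\kappa$, and let $\ell=1+\log_2H$. The parent of time $t$ is $t-h$, where $h$ is the largest power of two that divides $t$ and is at most $H$. Take $m_t=\lceil1800\,\ell\kappa h/k^2\rceil$, and use option II exactly when $H$ divides $t$. Every non-root node is at most $\ell$ edges below its preceding anchor, so Lemma 2 applies.

Each of the $\ell$ values of $h$ occurs at most $T/h$ times, and the full passes cost at most $nT/H$. The total is $O(T\ell^2\kappa/k^2)$. Only the path from the latest anchor to the current node has to be stored. □

*Proof of Theorem 3.* Put $\delta_j=2^j\sqrt{\gamma\epsilon}$ and give the root level $J$. We grow a cover tree, as in Beygelzimer et al. [2006]. When $v$ arrives, find the least $i\ge0$ such that some node $u$ of level at least $i$ has $\rho(u,v)\le\delta_i$. The root shows that $i\le J$. If $i=0$, output $w_u$. Otherwise, make $v$ a child of $u$ with level $j=i-1$.

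By the minimality of $i$, the nodes of level $j$ are more than $\delta_j$ from each other and from the root. There are thus at most $M(\delta_j)$ of them, and $r_j=10\cdot4^j$ is valid for their incoming edges.

If $\kappa4^j\le n$, use option I with $m=\lceil300J\kappa r_j\rceil$. Otherwise restart, at cost $O(nJ)$ by (6). The tree has depth at most $J$, so Lemma 2 applies, and (7) handles the case $i=0$. Each of the $J$ levels costs $O(J\,M(\delta_j)\min\{n,\kappa4^j\})=O(J\mathcal E(\epsilon))$. □

As an illustration, take $\kappa=\sqrt n$ and $k=1$. Rerunning SVRG costs order $n$ per update. Theorem 1 gives $O(n^{3/4})$, and Theorem 2 gives $\tilde O(n^{1/2})$. At $\kappa=n$ there is no gain, and the next section shows that none is possible.

## 4 Snapshot Maintenance as a Necessary Cost

We now assume $8\le\kappa\le n$. The algorithms considered may be randomized, use unlimited memory and query any point. Each lower bound says that an algorithm meeting the accuracy requirement on all instances, in all dimensions, has at least the stated expected cost on some instance. The letter $c$ denotes a small positive absolute constant.

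**Theorem 4.** *Let $T\ge2n$.*

*(a) If $k\le\sqrt n/64$, achieving (2) on streams costs $\Omega(T\min\{n,\sqrt{n\kappa}/k\})$.*

*(b) If $k\le c\sqrt\kappa$, achieving (2) on i.i.d. streams costs $\Omega(T\min\{n,\kappa/k^2\})$.*

*(c) Let $\Theta\subset\mathbb R^p$ be any finite set with a root $\theta_0$. Solving all problems $P(w)-\theta^\top w$, $\theta\in\Theta$, to expected error $c\epsilon$ costs $\Omega(\mathcal E(\epsilon))$, even if $\Theta$ is known in advance. Here each $\theta$ is padded with zeros to the dimension of $w$.*

*The instances in (a) and (b) are quadratic.*

All three parts use one construction. Write $w=(s,x)$ with $x=(x_1,\dots,x_N)$, where $s$ and each $x_i$ have the same dimension. Let $O_1,\dots,O_N$ be independent Haar-distributed orthogonal matrices, and set

$$f_i(w)=\frac\beta2\|aO_is-x_i\|^2+\frac\gamma2\|w\|^2,\qquad\beta=\frac L2,\quad a^2=\frac\gamma\beta.$$

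Each $f_i$ is $\gamma$-strongly convex and $(L/2+2\gamma)$-smooth. Averaging such functions and adding linear terms gives objectives

$$\frac{\beta\omega}2\sum_{i\in S}\|aO_is-x_i\|^2+\frac\gamma2\|w\|^2-\theta^\top s.\tag{8}$$

We will always have $\omega|S|\le1$ and $\kappa\omega\le2$. Minimizing over $x$ leaves $\frac b2\|s\|^2-\theta^\top s$, and the minimizer of (8) is

$$s^*=\theta/b,\qquad x_i^*=\alpha aO_is^*\ \ (i\in S),\qquad x_i^*=0\ \ (i\notin S),\tag{9}$$

where

$$\alpha=\frac{\beta\omega}{\beta\omega+\gamma},\qquad b=\gamma\big(1+\omega|S|(1-\alpha)\big)\in[\gamma,2\gamma].$$

Since $\beta\omega\le\gamma$, we also have $\kappa\omega^2/8\le\alpha^2a^2\le\omega$.

A new direction of $s^*$ thus produces a response in every block $x_i$, and only $f_i$ can reveal that response. The next lemma makes this precise. It uses rotational invariance, as is common in matrix-vector lower bounds (see Braverman et al. [2020]).

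**Lemma 3.** *Fix an algorithm whose starting information does not depend on $(O_i)_{i\in I}$. Let $q_i$ count its evaluations of components containing $f_i$. There are random orthogonal projections $\Pi_i$, $i\in I$, with kernels of dimension at most $2q_i$, such that the following holds. If a $\gamma$-strongly convex problem has minimizer blocks $x_i^*=\alpha aO_is^*$ for $i\in S$, with $s^*$ deterministic, then the output $\hat w$ for that problem satisfies*

$$\mathbb E\Delta(\hat w)\ge\frac{L\omega^2}{16}\,\mathbb E\sum_{i\in S\cap I}\|\Pi_is^*\|^2.$$

*Proof.* Condition on the algorithm's random seed and on the matrices outside $I$. Answer a query to $f_i$ by revealing $O_is$ and $O_i^\top x_i$, which determine the gradient.

Given the transcript, the matrices remain independent, and $O_i$ is uniform among the orthogonal maps with a known restriction to a known subspace $E_i$. This follows by induction. Conditioning a uniform isometry on the image or preimage of a fixed vector leaves it uniform on the orthogonal complement, so a query merely adds $s$ and $O_i^\top x_i$ to $E_i$.

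Let $\Pi_i$ project onto $E_i^\perp$ at the end of the run. Given the final transcript, $\hat w$ is fixed, while $O_is^*$ is a known vector plus a mean-zero vector of length $\|\Pi_is^*\|$. Block $i$ therefore has conditional mean squared error at least $\alpha^2a^2\|\Pi_is^*\|^2$. Now use $\Delta(\hat w)\ge\frac\gamma2\|\hat w-w^*\|^2$ and $\alpha^2a^2\ge\kappa\omega^2/8$. □

Let $Q\ge\sum_iq_i$ be the total cost. For orthogonal vectors $s_1,\dots,s_M$ of length at least $\sigma$, Bessel's inequality gives

$$\sum_{j=1}^M\|\Pi_is_j\|^2\ge\sigma^2(M-2q_i).\tag{10}$$

Streams also need bounded gradients. For (a) and (b) we take

$$\mathcal W=\{\|s\|\le R,\ \|x\|\le R,\ \|x_i\|\le aR\text{ for all }i\},\qquad R=\frac G{4\gamma\sqrt\kappa}.$$

On this set, $\|\nabla f_i\|\le\gamma R(\sqrt{2\kappa+4}+\sqrt2)\le3G/4$. We may therefore add a linear term of norm at most $G/4$ to each component. If $\|\theta\|\le\gamma R$, then the point (9) lies in $\mathcal W$, because $\alpha\le1$ and $|S|\alpha^2a^2\le1$. Below, $e_1,e_2,\dots$ are the standard basis vectors of the $s$-block.

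*Proof of Theorem 4(a).* Start with $f_1,\dots,f_n$, whose average is minimized at zero. Put

$$\vartheta=\frac{16Gk}{\sqrt{n\kappa}}\le\gamma R,\qquad h=\Big\lceil\frac{4n\vartheta}G\Big\rceil\le\frac n2,\qquad M=\Big\lfloor\frac T{2h}\Big\rfloor.$$

In round $j=1,\dots,M$, use $h$ updates to add $-(n\vartheta/h)e_j^\top s$ to $h$ components, and $h$ further updates to remove these terms. Any leftover updates change nothing. In the middle of round $j$, the objective is (8) with $\omega=1/n$ and $\theta=\vartheta e_j$.

Suppose $\mathbb EQ\le nM/4$. By Lemma 3 and (10), the expected error averaged over these $M$ times is at least

$$\frac L{16n^2}\cdot\frac{\vartheta^2}{4\gamma^2}\cdot\frac n2=2\epsilon.$$

This contradicts (2). Hence $\mathbb EQ>nM/4\ge nT/(16h)$, where $h=\lceil64k\sqrt{n/\kappa}\rceil$. □

*Proof of Theorem 4(b).* Draw components uniformly from $\{f_i-\frac G4e_i^\top s:i\le N\}$. Take $N$ so large that the $n+T$ draws are distinct with probability at least $1/2$. Condition on this event, reveal the drawn indices and relabel them $1,2,\dots$. The conditional expected errors are at most $2\epsilon$. Then $P_t$ is (8) with

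$$\omega=\frac1n,\qquad\theta_t=\frac G{4n}\sum_{i=t+1}^{t+n}e_i,\qquad\|\theta_t\|\le\gamma R.$$

Let $I=\{n+1,\dots,T+1\}$, so $|I|\ge T/2$. Let $h=\lceil2^{16}nk^2/\kappa\rceil$, which is at most $n/4$ for small $c$.

A component $i\in I$ is present at the $n$ times $i-n,\dots,i-1$. Within each residue class modulo $h$, these times supply at least $n/(2h)$ consecutive differences $\theta_{t+h}-\theta_t$. The differences have disjoint supports and squared length $hG^2/(8n^2)$. Apply (10) to them, use $\|\Pi_i(\theta-\theta')\|^2\le2\|\Pi_i\theta\|^2+2\|\Pi_i\theta'\|^2$, and sum over the $h$ classes:

$$\sum_{t=i-n}^{i-1}\|\Pi_i\theta_t\|^2\ge\frac{h^2G^2}{32n^2}\Big(\frac n{2h}-2q_i\Big).$$

If $\mathbb EQ\le nT/(16h)$, Lemma 3 gives

$$\sum_{t=1}^T\mathbb E\Delta_t(w_t)\ge\frac\kappa{64\gamma n^2}\cdot\frac{h^2G^2}{32n^2}\cdot\frac{nT}{8h}=\frac{\kappa h}{2^{14}nk^2}\,\epsilon T\ge4\epsilon T,$$

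a contradiction. Removing the conditioning, the expected cost is at least $nT/(32h)$. □

*Proof of Theorem 4(c).* Fix $\delta\ge\sqrt{\gamma\epsilon}$ with $M=M(\delta)\ge1$, and choose $\theta_1,\dots,\theta_M$ so that $\theta_0,\dots,\theta_M$ are more than $\delta$ apart. These points may span very few dimensions. We construct a convex function that converts them into orthogonal directions.

We use the interpolation theorem of Taylor et al. [2017]. Finitely many triples $(\zeta_j,g_j,F_j)$ are the points, gradients and values of a convex function with $\Lambda$-Lipschitz gradient if and only if, for all $j,l$,

$$F_j-F_l-g_l^\top(\zeta_j-\zeta_l)\ge\|g_j-g_l\|^2/(2\Lambda).$$

Let $m=\min\{n,\lfloor\kappa\delta^2/(\gamma\epsilon)\rfloor\}\ge\kappa/2$. Take $S=\{1,\dots,m\}$ and $\omega=\lfloor n/m\rfloor/n\in[\frac1{2m},\frac1m]$, and let $b$ be as in (9). Add a block $y\in\mathbb R^p$, so that $w=(y,s,x)$ and the term $\frac\gamma2\|w\|^2$ includes $y$. The domain is the whole space.

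With $\sigma=\delta/(8\gamma)$ and $e_0=0$, consider the indefinite quadratic $\frac\gamma2\|y\|^2-\frac b2\|s\|^2$ at the points

$$(y_j,s_j)=\big(\theta_j/(2\gamma),\ \sigma e_j\big),\qquad j=0,\dots,M.$$

For its values and gradients there, the interpolation condition with $\Lambda=2\gamma$ reads

$$\frac\gamma4\|y_j-y_l\|^2\ge\Big(\frac b2+\frac{b^2}{4\gamma}\Big)\|s_j-s_l\|^2.$$

For $j\ne l$, the left side is at least $4\gamma\sigma^2$ and the right side is at most $4\gamma\sigma^2$. Hence there is a convex $2\gamma$-smooth function $\Psi$ with $\nabla\Psi(y_j,s_j)=(\gamma y_j,-bs_j)$. It does not depend on the $O_i$.

Place $f_i+\Psi$ in $\lfloor n/m\rfloor$ slots for each $i\le m$, and place $\frac\gamma2\|w\|^2+\Psi$ in the remaining slots. All components are $L$-smooth, since $L/2+4\gamma\le L$. After minimizing over $x$, the problem perturbed by $\theta_j$ becomes

$$\Psi(y,s)+\tfrac\gamma2\|y\|^2+\tfrac b2\|s\|^2-\theta_j^\top y.$$

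Its gradient vanishes at $(y_j,s_j)$. The root's minimizer is therefore independent of the $O_i$, and problem $j$ has $x_i^*=\alpha aO_i\sigma e_j$.

If $\mathbb EQ\le mM/4$, Lemma 3 and (10) bound the average expected error on problems $1,\dots,M$ from below by

$$\frac{L\omega^2}{16}\cdot\sigma^2\cdot\frac m2\ge\frac{\kappa\delta^2}{2^{13}\gamma m}\ge2^{-13}\epsilon.$$

Thus, for $c<2^{-13}$, the cost is at least $\frac18M(\delta)\min\{n,\kappa\delta^2/(\gamma\epsilon)\}$. Taking the supremum over $\delta$ proves the claim. □

## 5 Applications

We first return to the problem of Mavrothalassitis et al. [2024].

**Corollary 1.** *Fix $L,\gamma,G$ with $\kappa\ge8$, and let constants depend on them. Suppose that $n$ components with $\|\nabla\psi_i\|\le G$ on $\mathcal W$ arrive one at a time, and that every prefix average is $\gamma$-strongly convex. For large $n$ and $n^{-3}\le\epsilon\le c/n$, minimizing all prefix averages to expected error $\epsilon$ has total cost $\Theta(\sqrt{n/\epsilon})$.*

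*Proof.* For each power of two $N$, treat the prefixes of lengths between $N/2$ and $N$ as a stream with $N$ slots. The empty slots rescale the objectives by factors in $[1/2,1]$. By Theorem 1, this phase costs $O(\sqrt{N/\epsilon})$, and a restart at its beginning costs $O(N)$. Gradient descent handles the phases with $N<2\kappa$ at cost $O(\log(1/\epsilon))$. The sum over phases is $O(n+\sqrt{n/\epsilon})=O(\sqrt{n/\epsilon})$.

For the lower bound, repeat the proof of Theorem 4(a) with $\vartheta$ doubled and $h=\lceil4n\vartheta/G\rceil$. First insert $\lceil n/2\rceil$ functions $f_i$, whose indices form $I$. In round $j$, insert $h$ new functions $f_i$ with the term $-(n\vartheta/h)e_j^\top s$, followed by $h$ new functions with the opposite term. For small $c$, there is room for $M=\Omega(n/h)$ rounds, and $2\vartheta\le\gamma R$.

In the middle of round $j$, the objective is (8) with $\omega\in[1/n,2/n]$ and $\theta=n\omega\vartheta e_j$. If $\mathbb EQ\le nM/8$, Lemma 3 and (10) again give average error at least $2\epsilon$. Hence $\mathbb EQ=\Omega(n^2/h)=\Omega(\sqrt{n/\epsilon})$. □

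The table compares total costs, ignoring logarithms in the first row.

| | $\epsilon\asymp n^{-1}$ | $\epsilon=n^{-2}$ | $\epsilon=n^{-3}$ |
|---|---|---|---|
| Mavrothalassitis et al. [2024], upper bound | $n^{4/3}$ | $n^{5/3}$ | $n^2$ |
| Corollary 1, optimal cost | $n$ | $n^{3/2}$ | $n^2$ |

The last column also closes their gap between the exponents $1/4$ and $1/3$. No randomized method has cost $O(n/\epsilon^\alpha)$ with $\alpha<1/3$.

**Deletion.** Theorem 1 processes up to $n/2$ deletions at $O(\sqrt{n\kappa})$ evaluations each on average, provided the remaining averages stay $\gamma$-strongly convex. The output stays within root mean squared distance $O(G/(\gamma n))$ of the retrained model.

**Model selection.** When the $n$ leave-one-out problems satisfy our assumptions, they form a tree of depth one. Lemma 2 solves all of them at cost $O(n\kappa/k^2)$ for $k\le1$.

For a penalty $\frac\lambda2\|w\|^2$ with $\|w\|\le B$ on $\mathcal W$, we may take $\rho=B|\lambda-\lambda'|$. Theorem 1 then covers an arbitrarily fine uniform grid of $\lambda\in[\gamma,2\gamma]$ at cost $O(B\sqrt{nL/\epsilon})$.

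## 6 Conclusion

Once one finite sum has been minimized, nearby sums can share its snapshot gradient. Chaining the snapshots gives the optimal amortized cost for arbitrary updates in the range stated above. Up to a squared logarithm, it is also optimal for i.i.d. updates and, allowing a constant factor in the accuracy, for every finite family of linear perturbations.

The guarantees are in expectation, and the lower bounds use high dimension. Removing the logarithms, treating $\kappa>n$, and deciding whether linear predictors admit faster updates remain open.
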